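# Optimal Complexity and a Self-Adaptive Inertial Method for the Split Feasibility Problem with a Quasi-Nonexpansive Fixed-Point Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to absolute constants, the dimension-free worst-case cost of a consistent split feasibility problem combined with the fixed-point problem of a quasi-nonexpansive mapping $S$. The task is to find $x\in C$ with $\operatorname{dist}(Ax,Q)\le\varepsilon$ and $\|x-Sx\|\le\delta$. Here $\|A\|\le L$, a solution lies within distance $R$ of the starting point, and $\varepsilon/(LR)$ and $\delta/R$ are at most $1/128$. If $S$ is $\sqrt{1+\sigma^2}$-Lipschitz with $0\le\sigma\le1$, the optimal numbers of evaluations of $S$ and of the projection onto $Q$ have the orders
$$\frac{R^2}{\delta^2}\qquad\text{and}\qquad\frac{LR}{\varepsilon}\left(1+\min\left\{\frac{\sigma R}{\delta},\frac{LR}{\varepsilon}\right\}\right).$$
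The value $\sigma=1$ also covers arbitrary quasi-nonexpansive mappings. Thus, passing from nonexpansive to quasi-nonexpansive mappings can destroy Nesterov acceleration. Each lower bound holds for randomized methods, whatever finite budget is allowed for the other evaluation. An inertial method attains both orders without knowing $R$ or $\sigma$, and also without knowing $L$ when $\varepsilon\le L\delta$. We also obtain optimal linear rates under an error bound, and strong convergence of a viscosity version when $I-S$ is demiclosed at zero.

**Keywords:** split feasibility problem; quasi-nonexpansive mapping; inertial method; self-adaptive method; oracle complexity

**MSC:** 47H09; 47J25; 90C25; 90C60

## 1. Introduction

The split feasibility problem (SFP) of Censor and Elfving [1] models inverse problems with constraints on both the unknown and its image. Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. Given also a mapping $S:H_1\to H_1$, we look for a point of
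$$\Omega:=\{x\in C: Ax\in Q,\ Sx=x\}.\tag{1}$$

For $S=I$, Byrne's CQ algorithm [2] is the projected gradient method for
$$f(x):=\tfrac12\|(I-P_Q)Ax\|^2,\qquad \nabla f(x)=A^*(I-P_Q)Ax.$$
In 2012, López et al. [3] removed its dependence on $\|A\|$ by using the step size $\rho_nf/\|\nabla f\|^2$ with $\rho_n\in(0,4)$. In 2019, Qin and Wang [4] gave a viscosity method for (1) with a nonexpansive mapping, and Kraikaew and Saejung [5] later relaxed its parameter conditions.

In 2022, Wang, Xu, Yao and Jiang [6] allowed $S$ to be quasi-nonexpansive. They studied the strong convergence of
$$\begin{cases}w_n=q_n+\mu_n(q_n-q_{n-1}),\\ y_n=P_C\big((1-\delta_n)(w_n-\tau_n\nabla f(w_n))+\delta_nSw_n\big),\\ q_{n+1}=\alpha_ng(q_n)+\beta_nw_n+\gamma_ny_n,\end{cases}$$
where $g$ is a contraction and $\tau_n$ is the step size of [3]. Their work has three aims: a wider class of mappings, independence of $\|A\|$, and acceleration by inertia. The evidence for acceleration is numerical. We ask how much acceleration is possible for (1), and whether the three aims are compatible.

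The two parts of (1) are well understood separately. To reach $\operatorname{dist}(Ax,Q)\le\varepsilon$ from distance $R$, with $\|A\|\le L$, the CQ algorithm takes $O(L^2R^2/\varepsilon^2)$ steps. The step size of [3] with constant $\rho_n$ does not improve this worst case [7]. Nesterov's method [8] takes $O(LR/\varepsilon)$ steps, which is optimal [9]. For a nonexpansive mapping without further constraints, the optimal cost of $\|x-Sx\|\le\delta$ has order $R/\delta$ [10,11]. Single Lipschitz mappings that may be expansive are studied in [12,13].

The closest results on combined problems concern the sum of a smooth convex gradient and a monotone Lipschitz operator. Chen, Lan and Ouyang [14] accelerated the gradient part. Lan and Ouyang [15], extending gradient sliding [16], showed that the number of gradient evaluations need not depend on the monotone operator at all. These results bound a gap function and require monotonicity, which $I-S$ may lack when $S$ is only quasi-nonexpansive.

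We show that this independence fails for (1), although $\Omega$ is convex, and we find the exact order of the loss. For $\varepsilon\le L\delta$ and $\delta\le R/128$, Theorem 1 gives the following dimension-free orders on consistent problems.

| Quasi-nonexpansive mapping $S$ | Evaluations of $S$ | Evaluations of $P_Q$ |
|---|---|---|
| nonexpansive | $R^2/\delta^2$ | $LR/\varepsilon$ |
| $\sqrt{1+\sigma^2}$-Lipschitz, $0\le\sigma\le1$ | $R^2/\delta^2$ | $LR/\varepsilon+\sigma LR^2/(\varepsilon\delta)$ |
| arbitrary | $R^2/\delta^2$ | $LR^2/(\varepsilon\delta)$ |

In the last row, no method improves on the unaccelerated order when $\varepsilon=L\delta$. For smaller $\varepsilon$, the best possible gain is a factor of order $L\delta/\varepsilon$, and an inertial method achieves it without knowing $\|A\|$. The obstruction is that acceleration averages iterates, while an average of approximate fixed points of a quasi-nonexpansive mapping can have a large residual.

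Several ingredients come from earlier work. Our method uses the form of Nesterov's scheme due to Auslender and Teboulle [17], and it reuses evaluations as in sliding. Its estimate for averages is a quantitative form of the argument behind Baillon's ergodic theorem [18]. The lower bounds use randomly rotated chains as in [19,20]. Inserting long convex chains between nonconvex links is known from lower bounds for stationary points [20–22]. Here we realize such links by a quasi-nonexpansive mapping with a prescribed Lipschitz constant, while keeping an error bound on all of $C$.

## 2. Preliminaries

We write $\operatorname{Fix}(S)$ for the set of fixed points of $S$, and $\rightharpoonup$ for weak convergence. We use the following terms.

(i) $S$ is $\ell$-Lipschitz if $\|Sx-Sy\|\le\ell\|x-y\|$ for all $x,y$. It is nonexpansive if $\ell=1$, and a contraction if $\ell<1$.

(ii) $S$ is quasi-nonexpansive if $\operatorname{Fix}(S)\ne\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for all $x$ and all $p\in\operatorname{Fix}(S)$.

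(iii) $I-S$ is demiclosed at zero if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

**Lemma 1** (see [23])**.**

1. *If $z=P_Ca$, then $\langle z-a,z-x\rangle\le0$ for all $x\in C$.*
2. *The function $f$ is convex, and $f(x)\le f(w)+\langle\nabla f(w),x-w\rangle+\frac12\|A(x-w)\|^2$.*
3. *If $S$ is quasi-nonexpansive, then $\operatorname{Fix}(S)$ is closed and convex, and $\langle x-Sx,x-p\rangle\ge\frac12\|x-Sx\|^2$ for $p\in\operatorname{Fix}(S)$.*

**Lemma 2** ([24])**.** *Suppose that $a_l\ge0$ and $a_{l+1}\le(1-c_l)a_l+c_lb_l$, where $c_l\in[0,1]$, $\sum c_l=\infty$ and $\limsup b_l\le0$. Then $a_l\to0$.*

**Definition 1.** For $L>0$ and $\sigma\in[0,1]$, the class $\mathcal P(L,\sigma)$ consists of the problems (1) in which $\Omega\ne\emptyset$, $\|A\|\le L$ and $S$ is quasi-nonexpansive. If $\sigma<1$, we also require $S$ to be $\sqrt{1+\sigma^2}$-Lipschitz. We put $\bar\sigma=\min\{\sigma,L\}$.

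As in [6], $S$ need not map $C$ into itself. An *$(\varepsilon,\delta)$-solution* is a point $x\in C$ with $\operatorname{dist}(Ax,Q)\le\varepsilon$ and $\|x-Sx\|\le\delta$. We set
$$\operatorname{res}(x):=\big(\|x-Sx\|^2+\operatorname{dist}(Ax,Q)^2\big)^{1/2}.$$
A problem satisfies the *error bound with constant $\kappa$* if
$$\operatorname{dist}(x,\Omega)\le\kappa\operatorname{res}(x),\qquad\forall x\in C.\tag{2}$$

**Definition 2.** A *method with budgets $(N_S,N_Q)$* is given the spaces, $A$, $C$, a starting point $u_1$ and all numerical parameters. It evaluates $S$ at most $N_S$ times and $P_Q$ at most $N_Q$ times, and then returns a point. Its queries and output are arbitrary measurable functions of the earlier answers and a random seed. The budgets are finite and independent of the dimension.

All constants implied by $O(\cdot)$ are absolute.

## 3. Main Results

**Theorem 1.** *Let $L,R>0$, $\sigma\in[0,1]$, $0<\delta\le R/128$ and $0<\varepsilon\le LR/128$. Put*
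$$\mathcal N_S=\frac{R^2}{\delta^2},\qquad \mathcal N_Q=\frac{LR}{\varepsilon}\left(1+\min\left\{\frac{\sigma R}{\delta},\frac{LR}{\varepsilon}\right\}\right),$$
*and consider the problems in $\mathcal P(L,\sigma)$ with $\operatorname{dist}(u_1,\Omega)\le R$.*

*(a) A deterministic method finds an $(\varepsilon,\delta)$-solution of each of them with $O(\mathcal N_S)$ evaluations of $S$, $O(\mathcal N_Q)$ evaluations of $P_Q$, $A$ and $A^*$, and $O(\mathcal N_S+\mathcal N_Q)$ evaluations of $P_C$. It stores a bounded number of vectors and does not use $R$ or $\sigma$. If $\varepsilon\le L\delta$, it does not use $L$ either.*

*(b) There is an absolute constant $c>0$ with the following property. If a method with budgets $(N_S,N_Q)$ finds an $(\varepsilon,\delta)$-solution with probability at least $1/2$ on each of these problems, then $N_S\ge c\mathcal N_S$ and $N_Q\ge c\mathcal N_Q$.*

We deduce this from the upper bound in Theorem 2 and the lower bound in Theorem 3.

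### 3.1. The Method

The basic operation is a *sweep*. Its data are a point $u\in H_1$, a positive integer $n$, and a number $K>0$ such that $k=nK$ is an integer. Put $m=n^2$, $T=\frac12(I+S)$ and
$$\Gamma_j=(j/K)^2,\qquad\gamma_j=\Gamma_j-\Gamma_{j-1},\qquad\theta_j=\gamma_j/\Gamma_j.$$
We partition $(0,m]$ in two ways: into $I_i=(i-1,i]$ for $1\le i\le m$, and into $J_j=(\Gamma_{j-1},\Gamma_j]$ for $1\le j\le k$. The first partition schedules the evaluations of $S$, and the second schedules those of $\nabla f$.

Starting from $t_1=z_0=q_0=u$, define a step function $z:(0,m]\to C$ from left to right by
$$\begin{cases}w_j=(1-\theta_j)q_{j-1}+\theta_jz_{j-1},\\[2pt] z(s)=P_C\left(\dfrac{t_i+\gamma_j^{-1}z_{j-1}+m^{-1}u-\nabla f(w_j)}{1+\gamma_j^{-1}+m^{-1}}\right),\quad s\in I_i\cap J_j,\\[8pt] y_i=\int_{I_i}z(s)\,ds,\qquad t_{i+1}=Ty_i,\\[2pt] z_j=\gamma_j^{-1}\int_{J_j}z(s)\,ds,\qquad q_j=(1-\theta_j)q_{j-1}+\theta_jz_j.\end{cases}\tag{3}$$
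The value on $I_i\cap J_j$ depends only on values to its left, and the integrals are finite running sums. The scheme is inertial, since
$$w_j=q_{j-1}+\theta_j(\theta_{j-1}^{-1}-1)(q_{j-1}-q_{j-2}),\qquad j\ge2.$$

As soon as $z_j$ is available, we test whether
$$2\|A(z_j-z_{j-1})\|\le K\|z_j-z_{j-1}\|.\tag{4}$$
If the test fails, the sweep is *abandoned*. In particular, an abandoned sweep with $n=1$ does not evaluate $S$. A completed sweep returns
$$q=q_k=\frac1m\sum_{i=1}^my_i\in C,\qquad u^+=\frac{Tq+t_{m+1}+z_k}{3},$$
together with the number
$$E=2mf(q)+\frac14\sum_{i=1}^m\|v_i\|^2+\frac14\|v\|^2+\rho^2,$$
where $v_i=y_i-Sy_i$, $v=q-Sq$ and $\rho^2=\frac1m\sum_i\|y_i-u\|^2$.

The next lemma shows that $E$ measures the progress of the sweep and also controls the residual of $q$.

**Lemma 3.** *For a problem in $\mathcal P(L,\sigma)$, every completed sweep satisfies*
$$3\|u^+-p\|^2+\|u^+-Tq\|^2+E\le3\|u-p\|^2,\qquad\forall p\in\Omega,\tag{5}$$
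$$n^2\operatorname{res}(q)^2\le(12+4\sigma^2n^2)E.\tag{6}$$

**Proof.** Fix $x\in C$. By Lemma 1(1), on $I_i\cap J_j$ we have
$$\big\langle(z-t_i)+\gamma_j^{-1}(z-z_{j-1})+m^{-1}(z-u)+\nabla f(w_j),\,z-x\big\rangle\le0.$$
Apply the identity $2\langle z-a,z-x\rangle=\|z-a\|^2+\|z-x\|^2-\|a-x\|^2$ three times and discard $\|z-t_i\|^2$. Integration over $(0,m]$ and Jensen's inequality give
$$\begin{aligned}&\sum_i\big(\|y_i-x\|^2-\|t_i-x\|^2\big)+\sum_j\big(\|z_j-x\|^2-\|z_{j-1}-x\|^2\big)\\&\quad+\rho^2+\|q-x\|^2-\|u-x\|^2\\&\quad+\sum_j\big(\|z_j-z_{j-1}\|^2+2\gamma_j\langle\nabla f(w_j),z_j-x\rangle\big)\le0.\end{aligned}\tag{7}$$

We have $q_j-w_j=\theta_j(z_j-z_{j-1})$ and $\Gamma_j\theta_j^2=(2j-1)^2/(jK)^2\le4/K^2$. Hence Lemma 1(2) and (4) yield
$$2\Gamma_jf(q_j)\le2\Gamma_{j-1}f(q_{j-1})+2\gamma_j\big(f(x)+\langle\nabla f(w_j),z_j-x\rangle\big)+\|z_j-z_{j-1}\|^2.$$
So the last sum in (7) is at least $2m(f(q)-f(x))$. Moreover,
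$$\|y_i-x\|^2-\|t_{i+1}-x\|^2=\langle v_i,y_i-x\rangle-\tfrac14\|v_i\|^2.$$
After telescoping, (7) becomes
$$\begin{aligned}&2m(f(q)-f(x))+\sum_i\big(\langle v_i,y_i-x\rangle-\tfrac14\|v_i\|^2\big)+\rho^2\\&\qquad+\|t_{m+1}-x\|^2+\|z_k-x\|^2+\|q-x\|^2\le3\|u-x\|^2.\end{aligned}\tag{8}$$

Take $x=p\in\Omega$. Lemma 1(3) gives $\langle v_i,y_i-p\rangle\ge\frac12\|v_i\|^2$ and $\|q-p\|^2\ge\|Tq-p\|^2+\frac14\|v\|^2$. Therefore
$$E+\|Tq-p\|^2+\|t_{m+1}-p\|^2+\|z_k-p\|^2\le3\|u-p\|^2.$$
Expanding the three squares about their mean $u^+$ proves (5).

We always have $\operatorname{res}(q)^2=2f(q)+\|v\|^2\le4E$, which proves (6) for $\sigma=1$. Now let $\sigma<1$. Since
$$\rho^2=\|q-u\|^2+\frac1m\sum_i\|y_i-q\|^2,$$
inequality (8) with $x=q$ gives
$$\sum_i\langle v_i,y_i-q\rangle\le\tfrac14\sum_i\|v_i\|^2+2\rho^2.$$
The Lipschitz condition at $y_i$ and $q$ reads
$$\|v_i-v\|^2\le2\langle v_i-v,y_i-q\rangle+\sigma^2\|y_i-q\|^2.$$
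Summing over $i$ and using $\sum_i(y_i-q)=0$, we obtain
$$\sum_i\|v_i-v\|^2\le\tfrac12\sum_i\|v_i\|^2+(4+\sigma^2m)\rho^2.$$
Since $\|v\|^2\le2\|v_i\|^2+2\|v_i-v\|^2$, it follows that
$$m\|v\|^2\le3\sum_i\|v_i\|^2+(8+2\sigma^2m)\rho^2.$$
Adding $2mf(q)$ proves (6). □

By (6), longer sweeps are useful up to $n\approx1/\sigma$. The following rule selects $n$ and $K$ from computed quantities only.

**Algorithm 1.** Given $u_1\in H_1$ and $\eta>0$, set $u=u_1$ and $n=K=1$.

*Step 1.* Run a sweep with data $(u,n,K)$. If it is abandoned, double $K$, set $n=1$ and repeat Step 1.

*Step 2.* Replace $u$ by $u^+$. If $\operatorname{res}(q)\le\eta$, stop and return $(q,u)$.

*Step 3.* If $n^2\operatorname{res}(q)^2\le16E$, double $n$. Otherwise set $n=1$. Go to Step 1.

**Theorem 2.** *Consider a problem in $\mathcal P(L,\sigma)$ with $\operatorname{dist}(u_1,\Omega)\le R$, and put $\Lambda=\max\{1,1/L,R/\eta\}$.*

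*(a) If $L\ge1$, Algorithm 1 returns $q\in C$ with $\operatorname{res}(q)\le\eta$ after*
$$N_S=O(\Lambda^2)\quad\text{and}\quad N_Q=O\big(L\Lambda(1+\bar\sigma\Lambda)\big)\tag{9}$$
*evaluations of $S$ and $P_Q$, respectively. Its output also satisfies*
$$\|u-p\|^2+\tfrac16\|u-q\|^2\le\|u_1-p\|^2,\qquad\forall p\in\Omega.\tag{10}$$

*(b) If $L<1$, a variant that uses $L$ finds a point of $C$ with residual at most $\eta$ within the bounds (9).*

*In both cases there are at most $3N_Q$ products with $A$ or $A^*$, and at most $N_S+N_Q$ projections onto $C$.*

**Proof.** (a) By (5), the sum of $E$ over all completed sweeps is at most $3R^2$. Test (4) holds whenever $K\ge2L$, so $K<4L$ throughout.

Divide the run into *cycles*, a new cycle beginning whenever $n$ is set to $1$. A sweep after which $n$ is doubled has $16E\ge n^2\eta^2$. Hence each cycle is finite. Let $n_c$ be the last value of $n$ in cycle $c$. Applying the same inequality to the penultimate sweep of each cycle gives
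$$\sum_{c:\,n_c\ge2}n_c^2\le192\Lambda^2.\tag{11}$$
In particular, $n_c\le14\Lambda$ for every $c$.

Say that a cycle has type I if it ends in Step 1 or Step 2, and type II if it ends in Step 3. Cycles of type I have distinct values of $K$. These are powers of two below $4L$, so their sum is below $8L$. For a cycle of type II, (6) gives $\sigma n_c>1$. Thus $n_c\ge2$ and $n_c\le\sigma n_c^2$. By (11), there are finitely many cycles, and the algorithm stops.

A sweep evaluates $S$ at most $n^2+1$ times, so a cycle does so at most $3n_c^2$ times. Apart from the final cycle, a cycle with $n_c=1$ is abandoned and does not evaluate $S$. Hence $N_S\le3+576\Lambda^2$.

A sweep evaluates $P_Q$ at most $k+1\le2nK$ times, so a cycle does so at most $4n_cK$ times. Summing separately over the two types gives
$$N_Q\le4\cdot14\Lambda\cdot8L+16L\sigma\cdot192\Lambda^2.$$
Since $\bar\sigma=\sigma$ here, (9) follows.

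Finally, $E\ge\|Tq-q\|^2$, so $\|u^+-Tq\|^2+E\ge\frac12\|u^+-q\|^2$. Thus (5) implies (10).

(b) Put $n_0=\lceil1/L\rceil\le2/L$ and fix $K=4/n_0\in[2L,4L]$. Start every cycle at $n=n_0$. Then $k$ is an integer and no sweep is abandoned.

During a sweep, keep a point $y=y_i$ that minimizes $m\|v_i\|^2+\|y_i-u\|^2$. The average of these quantities is at most $4E$. Hence $m\|y-Sy\|^2\le4E$ and $\|y-q\|\le3\sqrt E$. It follows that
$$\operatorname{dist}(Ay,Q)\le\sqrt{E/m}+3L\sqrt E,\qquad n^2\operatorname{res}(y)^2\le(6+18L^2n^2)E.$$
Let $\bar q$ be whichever of $q$ and $y$ has the smaller residual. Together with (6), we get
$$n^2\operatorname{res}(\bar q)^2\le(12+18\bar\sigma^2n^2)E.$$

Use $\bar q$ in Steps 2 and 3, and replace $16$ by $84$. Every cycle except the last now has $\bar\sigma n_c>2$, and hence $n_c>n_0$. The argument for (11), together with $n_0\le2\Lambda$, gives $\sum_cn_c^2=O(\Lambda^2)$. Consequently $\sum_cn_c=O(\Lambda+\bar\sigma\Lambda^2)$. A cycle uses $O(n_c^2)$ evaluations of $S$ and $O(Ln_c)$ evaluations of $P_Q$, which proves (9).

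In both cases, each gradient and its test (4) use one evaluation of $P_Q$ and three products. Each projection onto $C$ follows a new value of $S$ or of $\nabla f$. This proves the last assertion. □

### 3.2. Optimality

**Theorem 3.** *Let $L,R>0$, $\sigma\in[0,1]$, $\kappa\ge8\max\{1,1/L\}$ and $c_0=4\cdot10^7$. Fix a method with budgets $(N_S,N_Q)$, and fix either of the inequalities*
$$\operatorname{dist}(x,\Omega)\ge\frac R4\exp\left(-\frac{4N_S}{\kappa^2}\right),\tag{12}$$
$$\operatorname{dist}(x,\Omega)\ge\frac R4\exp\left(-\frac{c_0N_Q}{L\kappa(1+\bar\sigma\kappa)}\right).\tag{13}$$
*There is a finite-dimensional problem in $\mathcal P(L,\sigma)$ on which the output $x$ satisfies this inequality with probability at least $3/4$. This problem satisfies (2), has $u_1=0\in C$ and $\operatorname{dist}(0,\Omega)=R$, and its mapping $S$ is $\sqrt{1+\sigma^2}$-Lipschitz.*

The proof is given in Section 4. The mappings used there are continuous and act in finite dimensions, so they satisfy the demiclosedness assumption of [6].

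**Proof of Theorem 1.** Multiply $A$ and $Q$ by $\delta/\varepsilon$. This preserves $\Omega$ and the numbers of evaluations. It replaces $L$ by $L'=L\delta/\varepsilon$ and turns $(\varepsilon,\delta)$-solutions into $(\delta,\delta)$-solutions.

For (a), apply Theorem 2 with $\eta=\delta$. Then $\Lambda=R/\delta$ and
$$L'\Lambda\big(1+\min\{\sigma,L'\}\Lambda\big)=\mathcal N_Q.$$
The condition $L'\ge1$ is exactly $\varepsilon\le L\delta$.

For (b), apply Theorem 3 with $L'$ and $\kappa=R/(16\delta)$. The assumptions give $\kappa\ge8$ and $L'\kappa\ge8$. By (2), every $(\delta,\delta)$-solution satisfies
$$\operatorname{dist}(x,\Omega)\le\sqrt2\,\kappa\delta<\frac{R}{4e}.$$
Success with probability at least $1/2$ therefore forces
$$4N_S>\kappa^2\qquad\text{and}\qquad c_0N_Q>L'\kappa\big(1+\min\{\sigma,L'\}\kappa\big).$$
These are the asserted bounds. □

The same loss appears when accuracy is measured by the distance to $\Omega$.

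**Corollary 1.** *Let $L\ge1$, $\kappa\ge8$ and $0<\zeta\le1/(3L\kappa)$. Consider the problems in $\mathcal P(L,\sigma)$ that satisfy (2), with $u_1\in C$. In the sense of Theorem 1, the optimal numbers of evaluations of $S$ and $P_Q$ for reaching $\operatorname{dist}(x,\Omega)\le\zeta\operatorname{dist}(u_1,\Omega)$ have the orders*
$$\kappa^2\log(1/\zeta)\qquad\text{and}\qquad L\kappa(1+\sigma\kappa)\log(1/\zeta).$$
*Both are attained by one method that uses none of $L$, $\sigma$ and $\kappa$.*

**Proof.** Put $x_0=u_1$. If $\operatorname{res}(x_l)=0$, then $x_l\in\Omega$ and we stop. Otherwise let $x_{l+1}$ be the point $q$ returned by Algorithm 1, started at $x_l$ with tolerance $\operatorname{res}(x_l)/2$. By (2), each run has $\Lambda\le2\kappa$.

Since $\operatorname{res}(x)\le3L\operatorname{dist}(x,\Omega)$, we have
$$\operatorname{dist}(x_l,\Omega)\le3L\kappa\,2^{-l}\operatorname{dist}(u_1,\Omega).$$
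Hence $\lceil2\log_2(1/\zeta)\rceil$ runs suffice. The lower bounds follow from Theorem 3, because $\log(1/(4\zeta))\ge\frac12\log(1/\zeta)$. □

### 3.3. Strong Convergence

The viscosity step of Moudafi [25] can be added without changing the orders in (9). The convergence argument is of the type used in [5,6].

**Theorem 4.** *Consider a problem in $\mathcal P(L,\sigma)$, with $L\ge1$, for which $I-S$ is demiclosed at zero. Let $g:H_1\to H_1$ be a contraction with constant $\vartheta$. Let $\alpha_l\in(0,1)$ satisfy $\alpha_l\to0$ and $\sum\alpha_l=\infty$, and let $\eta_l=2^{-l}\eta_0$ with $\eta_0>0$. Given $x_1\in H_1$, define*
$$x_{l+1}=\alpha_lg(x_l)+(1-\alpha_l)u^{(l)},$$
*where $(q^{(l)},u^{(l)})$ is the output of Algorithm 1 started at $x_l$ with tolerance $\eta_l$.*

*Then $x_l$ and $q^{(l)}$ converge strongly to the unique point $x^*=P_\Omega g(x^*)$. The total cost of obtaining $q^{(l)}$ satisfies (9) with $\Lambda=R/\eta_l$, where*
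$$R=\max\left\{\eta_0,\ \|x_1-x^*\|,\ \frac{\|g(x^*)-x^*\|}{1-\vartheta}\right\}.$$

**Proof.** Put $h=g(x^*)-x^*$. By (10),
$$\|x_{l+1}-x^*\|\le\big(1-\alpha_l(1-\vartheta)\big)\|x_l-x^*\|+\alpha_l\|h\|.$$
Thus $\|x_l-x^*\|\le R$ for all $l$. The cost estimate follows by summing (9) as a geometric series.

Put $a_l=\|x_l-x^*\|^2$ and $D_l=\frac16\|u^{(l)}-q^{(l)}\|^2$. Convexity of the squared norm and (10) give
$$\begin{aligned}a_{l+1}&\le\|\alpha_l(g(x_l)-g(x^*))+(1-\alpha_l)(u^{(l)}-x^*)\|^2+2\alpha_l\langle h,x_{l+1}-x^*\rangle\\&\le\big(1-\alpha_l(1-\vartheta^2)\big)a_l+\alpha_lb_l,\end{aligned}$$
where $b_l=2\langle h,x_{l+1}-x^*\rangle-(1-\alpha_l)D_l/\alpha_l$.

Suppose that $b_l\ge b>0$ along a subsequence. Then $D_l\to0$, and hence $x_{l+1}-q^{(l)}\to0$, along that subsequence. We may assume that $q^{(l)}\rightharpoonup\bar x$. Since $q^{(l)}\in C$ and $\operatorname{res}(q^{(l)})\to0$, demiclosedness and weak lower semicontinuity of $f$ give $\bar x\in\Omega$. But then $b\le2\langle h,\bar x-x^*\rangle\le0$, a contradiction.

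Thus $\limsup b_l\le0$, and Lemma 2 gives $a_l\to0$. By (10), $q^{(l)}\to x^*$ as well. □

## 4. Worst-Case Examples

We now give three examples and use them to prove Theorem 3. Replacing $C$, $Q$ and $S$ by $RC$, $RQ$ and $RS(\cdot/R)$ shows that it suffices to treat $R=1$. The auxiliary notation below is independent of that in Section 3.

### 4.1. The Common Construction

Each example specifies a unit vector $p\in\mathbb R^N$ with positive entries, a number $\beta\in(1,2]$ and a set $\mathcal J\subset\{1,\dots,N\}$. The indices are divided into one or two intervals, called *chains*. For $\xi\in\mathbb R^N$ put
$$e_j=1-\xi_j/p_j.$$
Let $e_j^-=0$ if $j$ starts a chain, and $e_j^-=e_{j-1}$ otherwise. For $j\in\mathcal J$, the set
$$D_j=\{\xi:|e_j|\le\beta e_j^-\}$$
is closed and convex, and it contains $p$.

Let $W$ be a $d\times N$ matrix with orthonormal columns $b_1,\dots,b_N$. Let $B\subset\mathbb R^d$ be the closed ball of radius $2$ about the origin. For $\pi\in\{0,1\}$, put
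$$Q_\pi=\{x\in B:W^{\mathsf T}x\in D_j\text{ for all }j\in\mathcal J\text{ with }j\equiv\pi\ (\mathrm{mod}\ 2)\}.$$
We take $H_1=\mathbb R^d\times\mathbb R$, $H_2=\mathbb R^d\times\mathbb R^d$ and
$$C=B\times\{0\},\qquad A(x,y)=\tfrac L{\sqrt2}(x,x),\qquad Q=\tfrac L{\sqrt2}(Q_0\times Q_1).$$
Then $\|A\|=L$. For a point $(x,y)$, we write $\hat x=P_Bx$ and $\xi=W^{\mathsf T}\hat x$.

Three estimates hold for $(x,0)\in C$. Put $d_j=\operatorname{dist}(\xi,D_j)$. Constraints of equal parity involve disjoint coordinates, so
$$\sum_{j\in\mathcal J}d_j^2\le\frac2{L^2}\operatorname{dist}(A(x,0),Q)^2.\tag{14}$$
The function $|e_j|-\beta e_j^-$ is $\lambda_j$-Lipschitz in $\xi$, where $\lambda_j=(p_j^{-2}+\beta^2p_{j-1}^{-2})^{1/2}$ and the second term is omitted if $j$ starts a chain. Hence
$$|e_j|\le\beta|e_j^-|+\lambda_jd_j,\qquad j\in\mathcal J.\tag{15}$$
Finally, the set $\Omega_0=\{(x,0):x\in B,\ W^{\mathsf T}x=p\}$ satisfies
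$$\operatorname{dist}((x,0),\Omega_0)\le2\|\xi-p\|.\tag{16}$$
To see this, write $x=W\xi+x'$ with $W^{\mathsf T}x'=0$. Replace $\xi$ by $p$ and, if necessary, shorten $x'$ to length $\sqrt3$. Shortening is needed only if $\|\xi\|<1$, and it moves the point by at most $(1-\|\xi\|^2)/(2\sqrt3)\le\|\xi-p\|$.

In each example we will have $(Wp,0)\in\Omega\subset\Omega_0$, so $\operatorname{dist}(0,\Omega)=1$.

### 4.2. The Examples

**Example 1.** Take one chain, $\mathcal J=\emptyset$, $s=2/\kappa$, $\beta=\sqrt{1+s^2}$ and $p_j$ proportional to $\beta^{-2j}$. Define
$$U_j(\xi)=p_j\big(1-\beta|e_j^-|\big)_+,\qquad S(x,y)=\big(WU(\xi),\ s\|U(\xi)-p\|\big).$$
The mapping $U$ is a contraction with constant $1/\beta$, and $U(p)=p$. Thus $S$ is nonexpansive and $\Omega=\operatorname{Fix}(S)=\{(Wp,0)\}$. For $x\in B$,
$$\|x-Wp\|\le\|x-WU(\xi)\|+\|U(\xi)-p\|\le\sqrt{1+s^{-2}}\,\operatorname{res}(x,0).$$
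Since $\sqrt{1+s^{-2}}\le\kappa$, the error bound (2) holds.

**Example 2.** Take one chain, $\mathcal J=\{1,\dots,N\}$, $S=I$, $1/\beta=1-4/(L\kappa)$ and $p_j$ proportional to $\beta^{-2j}$. The constraints force $e_1=\dots=e_N=0$, so $\Omega=\Omega_0$. Multiplying (15) by $p_j$ gives
$$|\xi_j-p_j|\le\beta^{-1}|\xi_{j-1}-p_{j-1}|+\sqrt2\,d_j,$$
with the first term absent for $j=1$. Taking Euclidean norms and using (14), we obtain
$$(1-1/\beta)\|\xi-p\|\le2\operatorname{res}(x,0)/L.$$
By (16), the error bound (2) holds.

**Example 3.** Assume that $\bar\sigma\kappa\ge6000$, and put
$$k=\lceil L/\bar\sigma\rceil\le2L/\bar\sigma,\qquad\beta=1+\frac1k,\qquad\nu=\Big(\frac{\bar\sigma\kappa}{6000}\Big)^2\ge1,\qquad\varrho^2=\frac\nu{\nu+1}.$$
Let $r_i=r\varrho^i$, where $r>0$ is chosen so that $\|p\|=1$. There are two chains.

* The *main chain* has $J$ consecutive blocks of $k+1$ indices each. In block $i$, the first and last entries of $p$ equal $r_i$, and the others equal $r_i/\sqrt k$.
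* The *auxiliary chain* comes second. It has $N_S+1$ blocks of one index each, and the entry of $p$ in its $i$-th block is $r_i$.

The first index of a block is its *head*. Let $\mathcal J$ consist of all indices that are not heads. In the main chain, only $P_Q$ will lead through a block, and only $S$ will lead to the next block. The auxiliary chain removes unwanted fixed points of $S$ without revealing information in time.

*The mapping.* For a head $j$, define
$$\omega_j=\min\{2,(8|e_j^-|-2)_+\},\qquad V^0_j(\xi)=\operatorname{sign}(\xi_j-p_j)\big(|\xi_j-p_j|-p_j\omega_j\big)_+.$$
Put $V_j^0=0$ for $j\in\mathcal J$. Let $V^1(\xi)$ be the projection of $\xi-p$ onto the ball of radius $(\xi_N-p_N/2)_+$ about the origin. With $V=\frac12(V^0+V^1)$ and $s=\bar\sigma/7$, set
$$S(x,y)=\big(\hat x-s^2WV(\xi),\ s\|V(\xi)\|\big).$$

*Lipschitz constant.* If a head $j$ has a predecessor in its chain, then $p_j\le p_{j-1}$. Thus $p_j\omega_j$ is an $8$-Lipschitz function of $\xi_{j-1}$, and $V^0$ is $9$-Lipschitz. Since $V^1$ is $2$-Lipschitz, $V$ is $6$-Lipschitz. The squared Lipschitz constant of $S$ is therefore at most
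$$(1+6s^2)^2+36s^2\le1+49s^2=1+\bar\sigma^2.$$

*Quasi-nonexpansiveness.* Both $V_j^0$ and $V_j^1$ equal $\xi_j-p_j$ times a number in $[0,1]$. Hence
$$\langle V(\xi),\xi-p\rangle\ge\|V(\xi)\|^2,\qquad\|V(\xi)\|\ge\tfrac12\max\{\|V^0(\xi)\|,\|V^1(\xi)\|\}.\tag{17}$$
Suppose that $V(\xi)=0$. Then $V^0(\xi)=0$, and induction along the auxiliary chain gives $\xi_N=p_N$. Now $V^1(\xi)=0$ forces $\xi=p$. So $V$ vanishes exactly at $p$.

For $(x^*,0)\in\Omega_0$, inequality (17) gives
$$\|S(x,y)-(x^*,0)\|^2\le\|\hat x-x^*\|^2-s^2(1-s^2)\|V(\xi)\|^2,$$
and $\|\hat x-x^*\|\le\|x-x^*\|$. A fixed point must therefore satisfy $V(\xi)=0$, and then $(x,y)=(\hat x,0)\in\Omega_0$. Conversely, every point of $\Omega_0$ is fixed. Thus $S$ is quasi-nonexpansive and $\Omega=\operatorname{Fix}(S)=\Omega_0$.

*Error bound.* Fix $x\in B$ and one of the two chains. For its $i$-th block, with head $a_i$, put
$$M_i=\max_j|e_j|,\qquad\Delta_i^2=\sum_{j\in\mathcal J}d_j^2,\qquad\phi_i=|V^0_{a_i}(\xi)|+\sqrt5\,k\Delta_i,$$
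where $j$ ranges over the block. Within the block, $\lambda_j\le\sqrt{5k}/r_i$. Also $\beta^k\le3$ and $r_i|e_{a_i}|\le r_i\omega_{a_i}+|V^0_{a_i}(\xi)|$. Iterating (15) and applying the Cauchy–Schwarz inequality gives
$$r_iM_i\le3(r_i\omega_{a_i}+\phi_i).\tag{18}$$

We claim that
$$\Big(\sum_ir_i^2\omega_{a_i}^2\Big)^{1/2}\le24\sqrt\nu\,\|\phi\|.\tag{19}$$
This is clear if every $\omega_{a_i}$ vanishes. Otherwise, since $\omega_{a_1}=0$, there is a least $i\ge1$ with $\omega_{a_{i+1}}>0$. Then $M_i>1/4$ and $\omega_{a_i}=0$, so (18) gives $r_i\le12\phi_i$. Since every $\omega_j\le2$ and $\sum_{l>i}r_l^2\le\nu r_i^2$, the claim follows.

The squared norm of $p$ on block $i$ is at most $3r_i^2$. By (18) and (19), the norm of $\xi-p$ on the chain is at most
$$3\sqrt3\,(24\sqrt\nu+1)\|\phi\|\le130\sqrt\nu\,\|\phi\|.$$
The last coordinate of $S$, together with (17), shows that $\|V^0(\xi)\|\le14\operatorname{res}(x,0)/\bar\sigma$. Combining the two chains and using (14), we obtain
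$$\|\xi-p\|\le130\sqrt\nu\left(\frac{14}{\bar\sigma}+\frac{\sqrt{10}\,k}{L}\right)\operatorname{res}(x,0)\le\frac{2730\sqrt\nu}{\bar\sigma}\operatorname{res}(x,0)\le\frac\kappa2\operatorname{res}(x,0).$$
By (16), the error bound (2) holds.

### 4.3. Proof of Theorem 3

Fix one of the examples and fix the random seed of the method. Choose $W$ uniformly among the matrices with orthonormal columns. We regard an evaluation of $P_Q$ as a call to $P_{Q_0}$ followed by a call to $P_{Q_1}$. An index $j\in\mathcal J$ of parity $\pi$ *belongs to* $P_{Q_\pi}$, and every other index belongs to $S$.

*Step 1: a simulated run.* Initially all indices are *hidden*. At each call, the first hidden index of each chain is *revealed* if it belongs to the mapping called. We answer the calls as follows, recording certain *test vectors* in $B$.

* At a call to $P_{Q_\pi}$, first make the revelations. Then return the projection onto the set obtained from $Q_\pi$ by omitting the constraints with hidden indices. Record this answer as a test vector.
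* At a call to $S$ at $(x,y)$, record $\hat x$ before making the revelations. Then evaluate the formula for $S$ with the hidden coordinates of $\xi$, and of $U(\xi)$ or $V(\xi)$, replaced by zero.
* When the method returns $(x,y)$, record $\hat x$.

Every answer and every test vector is determined by the columns of $W$ revealed at that moment. So is the choice of the next indices to reveal. Conditionally on the revealed columns, each hidden column is therefore uniform on the unit sphere of their orthogonal complement.

Consequently, if $v$ is a test vector and $j$ is hidden when $v$ is recorded, the conditional expectation of $\langle v,b_j\rangle^2$ is at most $4/(d-N)$. There are at most $N_S+2N_Q+1$ test vectors. Put $\iota=(\beta-1)/(\beta+1)\le1/3$. By Chebyshev's inequality and a union bound, for large $d$ the event
$$|\langle v,b_j\rangle|\le\iota p_j\quad\text{for all such pairs }(v,j)\tag{20}$$
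has probability at least $3/4$. The required $d$ does not depend on the seed.

*Step 2: on the event (20), all simulated answers are correct.* At a test vector, every index hidden at the time of recording satisfies
$$1-\iota\le e_j\le1+\iota=\beta(1-\iota).\tag{21}$$

Consider a call to $P_{Q_\pi}$ and an index $j$ that belongs to it and remains hidden. Then $j$ does not start a chain, and $j-1$ was hidden before the call, since otherwise $j$ would have been revealed. The index $j-1$ has the other parity, so it also remains hidden. By (21), the simulated answer satisfies the constraint $D_j$. Hence it lies in $Q_\pi$. Being the projection onto a larger set, it is the true projection.

Next consider a call to $S$. In Example 2 there is nothing to prove. In Example 3, the auxiliary chain has $N_S+1$ indices, so $N$ is never revealed. Thus (20) gives $V^1(\xi)=0$.

If $j$ belongs to $S$ and remains hidden, then both $j$ and $j-1$ were hidden when $\hat x$ was recorded. In Example 1, (21) gives $\beta|e_j^-|\ge1$, so $U_j(\xi)=0$. In Example 3, it gives $\omega_j=2\ge|e_j|$, so $V_j^0(\xi)=0$. The revealed coordinates of $U$ and $V^0$ depend only on the revealed coordinates of $\xi$. Hence the simulated answer is again correct.

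*Step 3: the output.* On the event (20), the true and simulated runs coincide. Let $p_{\rm hid}$ be the part of $p$ on the indices that are hidden at the end. Since $\Omega\subset\Omega_0$ and $P_B$ is nonexpansive,
$$\operatorname{dist}((x,y),\Omega)\ge\|W^{\mathsf T}\hat x-p\|\ge\tfrac12\|p_{\rm hid}\|.\tag{22}$$
We now estimate $\|p_{\rm hid}\|$. The numbers $N$ and $J$ are chosen before $d$.

In Example 1, at most $N_S$ indices are revealed. For large $N$,
$$\|p_{\rm hid}\|\ge\tfrac12\beta^{-2N_S}\ge\tfrac12\exp(-4N_S/\kappa^2).$$
This gives (12).

In Example 2, at most $2N_Q$ indices are revealed. Since $1/\beta\ge\exp(-8/(L\kappa))$, for large $N$ we have
$$\|p_{\rm hid}\|\ge\tfrac12\beta^{-4N_Q}\ge\tfrac12\exp\big(-32N_Q/(L\kappa)\big).$$
This gives (13) when $\bar\sigma\kappa<6000$.

In Example 3, the head of main block $i+1$ can be revealed only after $ik$ indices of $\mathcal J$. Hence all main blocks after $i_0=\lfloor2N_Q/k\rfloor+1$ remain hidden. Main block $i$ has squared norm $(3-1/k)r_i^2$, and the auxiliary chain has squared norm at most $r^2\nu$. As $J\to\infty$, the share of the main blocks after $i_0$ in $\|p\|^2$ thus tends to a limit of at least $\frac23\varrho^{2i_0}$. Since $\varrho^2\ge\max\{1/2,\exp(-1/\nu)\}$, for large $J$ we get
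$$\|p_{\rm hid}\|^2\ge\tfrac12\varrho^{2i_0}\ge\tfrac14\exp\big(-2N_Q/(k\nu)\big).$$
Moreover,
$$k\nu\ge\frac{\bar\sigma L\kappa^2}{6000^2}\ge\frac{L\kappa(1+\bar\sigma\kappa)}{c_0}.$$
By (22), this gives (13) when $\bar\sigma\kappa\ge6000$.

For each seed, the required inequality holds with probability at least $3/4$ over $W$. By Fubini's theorem, there is a fixed $W$ for which it holds with probability at least $3/4$ over the seed. □

**Remark 1.** For deterministic methods and $\bar\sigma\kappa\ge6000$, bound (13) also holds for linear equations. Here $Q=\{0\}$, the operator $A$ is accessible only through products with $A$ and $A^*$, and $N_Q$ counts these products.

Indeed, in Example 3 replace $D_j$ by the hyperplane $\{e_j=e_{j-1}\}$, which passes through the origin. Let $n_j$ be its unit normal, and set
$$A(x,y)=\frac L{\sqrt2}\sum_{j\in\mathcal J}\langle n_j,W^{\mathsf T}x\rangle b_j',$$
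where the vectors $b_j'$ are orthonormal. Normals of equal parity are orthonormal, so $\|A\|\le L$. Inequalities (14) and (15) still hold, and hence so does (2).

Let all indices of $\mathcal J$ belong to both $A$ and $A^*$. When $j$ is revealed, choose $b_j$ and, if needed, $b_j'$ orthogonal to the previously chosen vectors and to all queries so far, including the current one. Choose the remaining vectors at the end, orthogonal also to the output. This is possible in sufficiently large dimension. Each answer then involves only revealed vectors, the hidden coordinates of the output vanish, and Step 3 applies.

## 5. Conclusions

For consistent problems (1) and small tolerances, we have found the optimal dimension-free numbers of evaluations of $S$ and $P_Q$. This shows how far the three aims of [6] can be combined. When $\varepsilon\le L\delta$, not knowing $\|A\|$ costs only a constant factor. In the same range, replacing a nonexpansive mapping by an arbitrary quasi-nonexpansive one multiplies the number of evaluations of $P_Q$ by a factor of order $R/\delta$. No finite number of extra evaluations of $S$ can remove this factor.

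These are worst-case results. The constants are not optimized, the lower bounds use spaces of large dimension, and we report no numerical experiments. We have not determined the optimal number of projections onto $C$ or the complexity in a fixed dimension.
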